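# LIMIT LAWS FOR THE SET OF ALL EMPIRICAL COPULAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on $\mathbb R^d$, $d\ge2$, with an atom in some marginal has many copulas. For i.i.d. samples from an arbitrary distribution, we study the Hausdorff distance between the set of all empirical copulas and the set of all true copulas. We obtain its limit law at the rate $n^{-1/2}$, its law of the iterated logarithm, and an exponential bound whose exponent is the best one valid for all distributions. We also show that the set of copulas is a Hölder function of the distribution function, with optimal exponent $1/(d-1)$.

## 1. Introduction

### 1.1. An outline of the results

This paper deals with the set $\operatorname{Cop}(F)$ of *all* copulas of a distribution function [d.f.] $F$ on $\mathbb R^d$, $d\ge 2$. These are the copulas $C$ with $F=C\circ\mathbf G$, where $\mathbf G(\mathbf x)=(G_1(x_1),\dots,G_d(x_d))$ collects the marginals of $F$. Let $F_n$ be the empirical d.f. of the first $n$ terms of an i.i.d. sequence with d.f. $F$.

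Our starting point is the paper of Deheuvels [6]. He calls every member of $\operatorname{Cop}(F_n)$ an *empirical copula*, and describes this set when $G_1,\dots,G_d$ are continuous. In that case $F$ has one copula, and almost surely all empirical copulas agree on $\{0,\frac1n,\dots,1\}^d$ [6, Proposition 1.5]. Once a marginal has an atom, neither set is small. Every way of breaking the ties gives an empirical copula, even if it is chosen after inspecting the whole sample. We ask how fast the one set approaches the other.

With $\|\cdot\|$ denoting the sup-norm, consider the Hausdorff distance

$$\Delta(F,F')=\max\Big\{\sup_{C\in\operatorname{Cop}(F)}\inf_{C'\in\operatorname{Cop}(F')}\|C-C'\|,\ \sup_{C'\in\operatorname{Cop}(F')}\inf_{C\in\operatorname{Cop}(F)}\|C-C'\|\Big\},\tag{1.1}$$

and set $\Delta_n=\Delta(F_n,F)$. This is a random variable, since it depends only on the signs of the coordinate differences between observations.

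The answer requires some notation. We identify a d.f. with its measure. We write $\mathbf Q(\mathbf u)=(Q_1(u_1),\dots,Q_d(u_d))$ for the marginal quantile functions of $F$, and $K_d$ for constants that depend only on $d$. Let $\mathcal M$ be the unit ball of $L^1([0,1]^d)$, and put $\langle m,C\rangle=\int m(\mathbf v)C(\mathbf v)\,d\mathbf v$. A copula is 1-Lipschitz in each coordinate, hence differentiable almost everywhere, so we may set

$$\kappa_C(\mathbf v,\mathbf u)=\mathbb I_{\{\mathbf u\le\mathbf v\}}-\sum_{j=1}^d\partial_jC(\mathbf v)\,\mathbb I_{\{u_j\le v_j\}},\qquad \Psi_{m,C}(\mathbf u)=\int m(\mathbf v)\,\kappa_C(\mathbf v,\mathbf u)\,d\mathbf v.\tag{1.2}$$

A pair $(m,C)\in\mathcal M\times\operatorname{Cop}(F)$ is *extremal* for $F$ if $C$ maximizes $\langle m,\cdot\rangle$ over $\operatorname{Cop}(F)$. Lemma 2.2 will show that then $\Psi_{m,C}=\Phi\circ\mathbf Q$, $C$-almost everywhere, for some bounded $\Phi$. Let $\mathcal I(F)$ be the set of all these functions $\Phi$. Let $\mathbf B_F$ be the centered Gaussian process on $L^2(F)$ with covariance $\operatorname{Cov}_F$. Define

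$$Z_F=\sup_{\Phi\in\mathcal I(F)}|\mathbf B_F(\Phi)|,\qquad \sigma(F)=\sup_{\Phi\in\mathcal I(F)}(\operatorname{Var}_F\Phi)^{1/2},\tag{1.3}$$

where the first supremum is taken along a countable $L^2(F)$-dense subset.

**Theorem 1.1.** *Let $F$ be an arbitrary d.f. on $\mathbb R^d$, $d\ge2$.*

(i) *We have $\mathbb E Z_F<\infty$,*

$$n^{1/2}\Delta_n\xrightarrow{d}Z_F,\qquad\text{and}\qquad \limsup_{n\to\infty}\Big\{\frac n{2\log\log n}\Big\}^{1/2}\Delta_n=\sigma(F)\quad\text{a.s.}\tag{1.4}$$

(ii) *For all $n\ge1$ and $x\ge0$,*

$$\mathbb P\big(n^{1/2}\Delta_n\ge K_d+x\big)\le\exp\Big(-\frac{2x^2}{(d-1)^2}\Big).\tag{1.5}$$

(iii) *We have $\sigma(F)\le(d-1)/2$, with equality for some $F$. For such an $F$, the factor $2/(d-1)^2$ in (1.5) cannot be increased, whatever the value of $K_d$.*

(iv) *Assume that no marginal of $F$ is a point mass. Then $\sigma(F)=0$ if and only if the marginals are continuous and each pair of coordinates has copula $M(u,v)=\min\{u,v\}$ or $W(u,v)=(u+v-1)^+$.*

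One might hope to deduce the rate $n^{-1/2}$ from that of $\|F_n-F\|$. The next theorem shows that the best deterministic bound gives only $n^{-1/(2d-2)}$.

**Theorem 1.2.** *For all d.f.'s $F,F'$ on $\mathbb R^d$, $d\ge2$,*

$$\Delta(F,F')\le K_d\,\|F-F'\|^{1/(d-1)}.\tag{1.6}$$

*The exponent cannot be increased. For $d\ge3$, this is so even among pairs with the same marginals, only one of which is discontinuous.*

For continuous marginals, Theorem 1.1 applies to the empirical copula process $\gamma_n=n^{1/2}(C_n-C)$, where $C_n$ is any measurable choice of empirical copula, with no smoothness condition on $C$.

**Corollary 1.1.** *Let $F$ have continuous marginals and copula $C$, and let $\mathbf B$ be a continuous $C$-Brownian bridge. Then*

$$\|\gamma_n\|\xrightarrow{d}\operatorname*{ess\,sup}_{\mathbf v\in[0,1]^d}\Big|\mathbf B(\mathbf v)-\sum_{j=1}^d\partial_jC(\mathbf v)\,\mathbf B(1,\dots,v_j,\dots,1)\Big|.$$

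**Proof.** Any two empirical copulas agree on the grid, so $|\Delta_n-\|C_n-C\||\le d/n$. Every pair $(m,C)$ is extremal. By the duality of $L^1$ and $L^\infty$, $Z_F$ has the stated law. □

The closest earlier results are the following.

For continuous marginals, Segers [16] proved uniform weak convergence of $\gamma_n$ under continuity of the partial derivatives of $C$. Bücher, Segers and Volgushev [4] proved convergence in a weaker metric, which still covers $\|\gamma_n\|$, when these derivatives are continuous almost everywhere. They allow dependent data, and they exhibit copulas that violate their condition.

For discontinuous marginals, rates and limit laws are available for one selected member of $\operatorname{Cop}(F_n)$. Genest, Nešlehová and Rémillard [10, 11] treat the multilinear extension; see also the consistency results of Faugeras [8]. The largest and smallest members of $\operatorname{Cop}(F)$ for $d=2$ are due to Carley [5] and de Amo, Díaz Carrillo and Fernández-Sánchez [2]. The Hausdorff distance between sets of copulas was used by Rachasingho and Tasena [15] to metrize subcopulas and relate their convergence to that of d.f.'s; see also [18]. We know of no earlier rate or limit law for $\Delta_n$ in the presence of atoms.

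In §1.2 we bound $\Delta$ by a supremum over a class of test functions. Theorem 1.2 is derived from this bound in §1.3, and §1.4 gives an exact formula for $d=2$. In §2.1 and §2.2 we differentiate $\Delta$ at an arbitrary $F$. We bound the entropy of the test functions in §2.3, and prove Theorem 1.1 in §2.4.

### 1.2. Some basic properties of sets of copulas

The set $\operatorname{Cop}(F)$ is nonempty by Sklar's theorem [17]. It is convex, and compact by the Arzelà–Ascoli theorem. In terms of its support function $H_F(m)=\max_{C\in\operatorname{Cop}(F)}\langle m,C\rangle$,

$$\Delta(F,F')=\sup_{m\in\mathcal M}|H_F(m)-H_{F'}(m)|.\tag{1.7}$$

Indeed, the separation theorem gives this with signed measures of norm at most 1 in place of $\mathcal M$. Spreading such a measure uniformly over cubes of side $\varepsilon$ changes the integral of any copula by at most $d\varepsilon$.

We will often use the following standard description.

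**Proposition 1.1.** *Let $\mathbf U$ have the copula $C$ as its d.f. If $C\in\operatorname{Cop}(F)$, then $\mathbf Q(\mathbf U)\sim F$. Conversely, if $(h_1(U_1),\dots,h_d(U_d))\sim F$ for some nondecreasing $h_j$, then $C\in\operatorname{Cop}(F)$ and $h_j=Q_j$ almost everywhere.*

**Proof.** If $h_j$ is nondecreasing and $h_j(U_j)\sim G_j$, then $\{h_j\le x\}$ is an initial interval of $(0,1)$ of length $G_j(x)$. This holds in particular for $Q_j$, and all the assertions follow. □

Consequently, a copula of $\mathbf Y$ is also a copula of $(h_1(Y_1),\dots,h_d(Y_d))$ for all nondecreasing $h_j$.

We now define the test functions. Write $[N]=\{1,\dots,N\}$. For each $j$, choose *thresholds* $-\infty=a_{j,0}\le a_{j,1}\le\dots\le a_{j,N}=\infty$, which need not be distinct or finite. Put

$$\Gamma_j(x)=\{i\in[N]:a_{j,i-1}\le x\le a_{j,i}\},\qquad \Gamma(\mathbf x)=\prod_{j=1}^d\Gamma_j(x_j).$$

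Given coefficients $c_{\mathbf k}$, $\mathbf k\in[N]^d$, with $\sum|c_{\mathbf k}|\le1$, set

$$g(\mathbf i)=\sum_{\mathbf k}c_{\mathbf k}\mathbb I_{\{\mathbf i\le\mathbf k\}},\qquad f(\mathbf x)=\max_{\mathbf i\in\Gamma(\mathbf x)}g(\mathbf i).\tag{1.8}$$

The maximum expresses the freedom in breaking ties. Let $\mathcal G_N$ be the class of all such $f$, and let $\mathcal G=\bigcup_N\mathcal G_N$. These functions are bounded by 1. Deleting the unused thresholds gives the following *reduction rule*: if, for each $j$, the indices $\mathbf k$ with $c_{\mathbf k}\neq0$ have at most $r$ distinct $j$th coordinates, then $f\in\mathcal G_{r+1}$, with the same nonzero coefficients.

**Proposition 1.2.** *For all $F,F'$,*

$$\Delta(F,F')\le(d+1)\sup_{f\in\mathcal G}\Big|\int f\,d(F-F')\Big|.\tag{1.9}$$

**Proof.** Denote the supremum by $\rho$. Fix $C\in\operatorname{Cop}(F)$ and $N\ge1$, and take $a_{j,i}=Q_j(i/N)$ for $0<i<N$. Let $\mathbf U\sim C$, $\mathbf X=\mathbf Q(\mathbf U)$ and $\mathbf I=(\lceil NU_j\rceil)_j$. Then $\mathbf I\in\Gamma(\mathbf X)$. So, for any coefficients in (1.8),

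$$\sum_{\mathbf k}c_{\mathbf k}C(\mathbf k/N)=\mathbb E g(\mathbf I)\le\int f\,dF\le\int f\,dF'+\rho .$$

Let $\mathcal K$ be the set of arrays $(\mathbb P(\mathbf I'\le\mathbf k))_{\mathbf k}$, where $(\mathbf X',\mathbf I')$ is any random pair with $\mathbf X'\sim F'$ and $\mathbf I'\in\Gamma(\mathbf X')$. Since $\Gamma$ takes finitely many values, $\mathcal K$ is a convex polytope, and

$$\max_{z\in\mathcal K}\sum_{\mathbf k} c_{\mathbf k}z_{\mathbf k}=\int f\,dF'.$$

By the separation theorem, some such pair satisfies

$$|\mathbb P(\mathbf I'\le\mathbf k)-C(\mathbf k/N)|\le\rho\quad\text{for all }\mathbf k\in[N]^d.$$

In particular, $|\mathbb P(I'_j\le k)-k/N|\le\rho$ for all $j$ and $k$.

Put $\mathbf Y=\mathbf X'+\mathbf I'$. The intervals $[a_{j,i-1}+i,\,a_{j,i}+i]$ are disjoint and ordered by $i$, so both $X'_j$ and $I'_j$ are nondecreasing functions of $Y_j$. Hence any copula $C'$ of $\mathbf Y$ belongs to $\operatorname{Cop}(F')$ and satisfies

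$$\mathbb P(\mathbf I'\le\mathbf k)=C'\big(\mathbb P(I'_1\le k_1),\dots,\mathbb P(I'_d\le k_d)\big).$$

It follows that $|C-C'|\le(d+1)\rho$ at the points $\mathbf k/N$, and so $\|C-C'\|\le(d+1)\rho+d/N$. Let $N\to\infty$, and exchange $F$ and $F'$. □

### 1.3. The modulus of continuity in Sklar's theorem

**Proposition 1.3.** *If $f\in\mathcal G_N$, then $|\int f\,d(F-F')|\le K_dN^{d-2}\|F-F'\|$.*

**Proof.** The finite thresholds $a_{j,i}$ cut $\mathbb R$ into $n_j\le2N$ pieces $J_{j,1}<\dots<J_{j,n_j}$, which are alternately open intervals and points. The function $f$ takes a constant value $f_{\mathbf s}$ on $\prod_jJ_{j,s_j}$. Let $\nabla_jf_{\mathbf s}=f_{\mathbf s}-f_{\mathbf s+\mathbf e_j}$, where $\mathbf e_j$ is the $j$th unit vector, and let $A(\mathbf s)=\{j:s_j<n_j\}$. By telescoping,

$$f=\sum_{\mathbf s}\theta_{\mathbf s}\mathbb I_{O_{\mathbf s}},\qquad \theta_{\mathbf s}=\Big(\prod_{j\in A(\mathbf s)}\nabla_j\Big)f_{\mathbf s},\qquad O_{\mathbf s}=\prod_j\big(J_{j,1}\cup\dots\cup J_{j,s_j}\big).$$

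Each $O_{\mathbf s}$ is a monotone limit of lower orthants, so $|F(O_{\mathbf s})-F'(O_{\mathbf s})|\le\|F-F'\|$. It remains to show that $\sum|\theta_{\mathbf s}|\le K_dN^{d-2}$.

For $s<n_j$, one of $J_{j,s}$ and $J_{j,s+1}$ is a point $t_{j,s}$, and $\Gamma_j\subseteq\Gamma_j(t_{j,s})$ on both pieces. The function $i\mapsto\mathbb I_{\{i\le k\}}$ is constant on $\Gamma_j(t_{j,s})$ unless $a_{j,k}=t_{j,s}$. Say that $\mathbf k$ is *$j$-active* at $\mathbf s$ if $j\in A(\mathbf s)$ and $a_{j,k_j}=t_{j,s_j}$. For given $\mathbf k$ and $j$, this happens for at most two values of $s_j$.

We sort the indices $\mathbf s$ by the value of $A=A(\mathbf s)$. The single term with $A=\emptyset$ is at most 1.

Suppose that $1\le|A|\le d-1$, and fix $j\in A$. Let $w_j(\mathbf s)$ be the sum of $|c_{\mathbf k}|$ over the $j$-active $\mathbf k$. Moving $i_j$ within $\Gamma_j(t_{j,s_j})$ changes $g$ by at most $w_j(\mathbf s)$, whatever the other coordinates are. Hence $|\theta_{\mathbf s}|\le2^dw_j(\mathbf s)$. The sum over all $\mathbf s$ with $A(\mathbf s)=A$ is at most $2^{d+1}(2N)^{|A|-1}\le K_dN^{d-2}$.

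Suppose finally that $|A|=d$. The $2^d$ values of $f$ that enter $\theta_{\mathbf s}$ are maxima of $g$ over product subsets of $\prod_j\Gamma_j(t_{j,s_j})$. On this box, the terms of $g$ that are active for at most one $j$ add up to a function of the form $\sum_jh_j(i_j)$. The maximum of this function over $\Gamma(\mathbf x)$ is again a sum of functions of one coordinate, so it is annihilated by $\nabla_1\nabla_2$. Therefore $|\theta_{\mathbf s}|\le2^dw(\mathbf s)$, where $w(\mathbf s)$ is the sum of $|c_{\mathbf k}|$ over the $\mathbf k$ that are active for at least two values of $j$. Each $\mathbf k$ is counted for at most $4\binom d2(2N)^{d-2}$ indices $\mathbf s$, which gives the required bound. □

**Proof of Theorem 1.2.** Let $f$ be as in (1.8), and let $r\ge1$ be an integer. For each $j$, group the $i\in[N]$ into at most $r+1$ consecutive blocks according to the value of

$$\Big\lfloor r\sum_{\mathbf k:\,k_j<i}|c_{\mathbf k}|\Big\rfloor.$$

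In each term of $g$, replace every $k_j$ by the last element of its block. This has the same effect as replacing every $i_j$ by the first element of its block, so it changes $g$ and $f$ by at most $d/r$. By the reduction rule, the new function lies in $\mathcal G_{r+2}$. Proposition 1.3 now gives

$$\Big|\int f\,d(F-F')\Big|\le\frac{2d}r+K_d\,r^{d-2}\|F-F'\|.$$

For $F\ne F'$, take $r=\lceil\|F-F'\|^{-1/(d-1)}\rceil$ and apply (1.9) to obtain (1.6).

For $d=2$ the exponent is optimal, since $\Delta(F,F')=\|F-F'\|$ when $F$ and $F'$ are themselves copulas. For $d\ge3$ we use a parity perturbation. Under $F$, let the coordinates be independent, with $X_1$ uniform on $\{0,1\}$ and the others uniform on $(0,1)$. Set

$$\xi(t)=(-1)^{\lfloor2Nt\rfloor},\qquad dF'=\Big(1-\prod_{j=2}^d\xi(x_j)\Big)dF .$$

Then $F$ and $F'$ have the same marginals, and $\|F-F'\|=(2N)^{1-d}$.

The event $A=\{X_1=0,\ \xi(X_2)=\dots=\xi(X_d)=1\}$ has probability $p=2^{-d}$ under $F$. Given $\mathbf X$, let $U_1$ be uniform on $(0,p)$, $(p,\frac12)$ or $(\frac12,1)$, according as $A$, $\{X_1=0\}\setminus A$ or $\{X_1=1\}$ occurs. The d.f. $C$ of $(U_1,X_2,\dots,X_d)$ lies in $\operatorname{Cop}(F)$. It gives no mass to any of the sets

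$$S_j=\{\mathbf u:u_1\le p,\ \xi(u_j)=-1\},\qquad j=2,\dots,d.$$

Under any $C'\in\operatorname{Cop}(F')$, at least one of $\xi(u_2),\dots,\xi(u_d)$ equals $-1$ almost surely. So $C'(S_j)\ge p/(d-1)$ for some $j$. Up to a null set, $S_j$ is a union of $N$ differences of two orthants. Hence $2N\|C-C'\|\ge p/(d-1)$, and

$$\Delta(F,F')\ge\frac{2^{-d}}{d-1}\,\|F-F'\|^{1/(d-1)}.$$

Letting $N\to\infty$ completes the proof. □

### 1.4. The bivariate case

Let $d=2$. Let $R_j$ be the closure of the range of $G_j$, and put $R=R_1\times R_2$. The members of $\operatorname{Cop}(F)$ are the copulas that extend a certain subcopula $S$ defined on $R$. By monotonicity and the Lipschitz property, they lie between

$$\underline C_F(\mathbf v)=\max_{\mathbf a\in R}\Big\{S(\mathbf a)-\sum_j(a_j-v_j)^+\Big\}\quad\text{and}\quad\overline C_F(\mathbf v)=\min_{\mathbf a\in R}\Big\{S(\mathbf a)+\sum_j(v_j-a_j)^+\Big\}.\tag{1.10}$$

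Both bounds belong to $\operatorname{Cop}(F)$ [5, 2]. They are obtained by taking $D=W$ and $D=M$, respectively, throughout the construction below.

**Proposition 1.4.** *For $d=2$,*

$$\Delta(F,F')=\max\big\{\|\underline C_F-\underline C_{F'}\|,\ \|\overline C_F-\overline C_{F'}\|\big\}.\tag{1.11}$$

**Proof.** We first show that any copula $C$ is within $\max_R|C-S|$ of $\operatorname{Cop}(F)$. Let $(a,a+\ell)$ be a component of $[0,1]\setminus R_1$. Sklar's theorem, applied to the restriction of $C$ to this strip, gives a copula $D$ such that

$$C(a+\ell t,y)=C(a,y)+\ell\,D\Big(t,\frac{C(a+\ell,y)-C(a,y)}{\ell}\Big),\qquad t,y\in[0,1].$$

For $y\in R_2$, define $S(a+\ell t,y)$ by the same formula, with the same $D$ and with $S$ in place of $C$. Doing this in every component extends $S$ to a subcopula on $[0,1]\times R_2$.

Since $D$ is nondecreasing and 1-Lipschitz in its second argument, $(S-C)(a+\ell t,y)$ is a convex combination of $(S-C)(a,y)$ and $(S-C)(a+\ell,y)$. So the extension does not increase $\max|S-C|$. Repeating the step in the second coordinate proves the claim.

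If $C\in\operatorname{Cop}(F')$, then on $R$ we have

$$\underline C_{F'}-\underline C_F\le C-S\le\overline C_{F'}-\overline C_F.$$

With the claim and symmetry, this gives "$\le$" in (1.11). The reverse inequality holds because the pointwise envelopes of two sets differ by at most their Hausdorff distance. □

**Remark 1.1.** Let $F$ be a contingency table on $[r_1]\times[r_2]$, with $r_1,r_2\ge2$ and all cells positive. Each $\mathbf x\in[r_1-1]\times[r_2-1]$ splits the table into four *corner blocks* $A_{\pm\pm}$; for instance, $A_{-+}=\{y_1\le x_1,\ y_2>x_2\}$. Set

$$L_{\mathbf x}(\mathbf v)=\{F(A_{--}),\ v_1-F(A_{-+}),\ v_2-F(A_{+-}),\ v_1+v_2-1+F(A_{++})\}.$$

Then (1.10) reads

$$\overline C_F=\min\{M,\min_{\mathbf x}\max L_{\mathbf x}\},\qquad \underline C_F=\max\{W,\max_{\mathbf x}\min L_{\mathbf x}\}.$$

The same formulas hold for $F_n$. By (1.11), $\Delta_n\le\max_A|F_n(A)-F(A)|$, where $A$ runs over the corner blocks. Near $\mathbf G(\mathbf x)$, the term of index $\mathbf x$ is the strict minimizer in $\overline C_F$, and each member of $L_{\mathbf x}$ is the largest on one open quadrant. So equality holds almost surely for all large $n$, and (1.4) gives

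$$\sigma^2(F)=\max_A F(A)(1-F(A)).$$

## 2. Limit laws

### 2.1. Notation and tilted copulas

Let $C$ be a copula, and let $\psi$ be a Borel function with $|\psi|\le1$ and $\int\psi\,dC=0$. Set

$$b(\mathbf v)=\int_{\{\mathbf u\le\mathbf v\}}\psi\,dC,\qquad b_j(s)=\int_{\{u_j\le s\}}\psi\,dC,\qquad \mathbf b(\mathbf v)=(b_1(v_1),\dots,b_d(v_d)).$$

The functions $b$ and $b_j$ are bounded by 1, and 1-Lipschitz in each coordinate. For $|t|<1$, define

$$\mathbf T_t(\mathbf v)=\mathbf v+t\,\mathbf b(\mathbf v),\qquad C^t=(C+tb)\circ\mathbf T_t^{-1}.\tag{2.1}$$

The coordinates of $\mathbf T_t$ are the marginal d.f.'s of $(1+t\psi)\,dC$. They are bi-Lipschitz bijections of $[0,1]$, and $C^t$ is the copula of this measure.

For $m\in L^1$, let $m^t$ be the density of the image of $m(\mathbf v)\,d\mathbf v$ under $\mathbf T_t$. The map $m\mapsto m^t$ is a sign-preserving isometry of $L^1$ onto itself. Moreover, $m^t\to m$ in $L^1$ as $t\to0$. For continuous $m$ this holds because $\mathbf T_t$ tends to the identity and its Jacobian tends to 1, both uniformly. The general case follows by density.

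**Lemma 2.1.** *We have $\|C^t-C^s\|\le(d+1)|t-s|$. For $m\in\mathcal M$ and $|s|<1$, the derivative below exists, and*

$$\Big|\frac d{dt}\langle m^s,C^t\rangle\Big|_{t=s}-\int\Psi_{m,C}\,\psi\,dC\Big|\le2d|s|.\tag{2.2}$$

**Proof.** Put $\mathbf w=\mathbf T_s(\mathbf v)$ and $\mathbf v_t=\mathbf T_t^{-1}(\mathbf w)$. By (2.1),

$$C^t(\mathbf w)=C^s\big(\mathbf w-(t-s)\mathbf b(\mathbf v_t)\big)+(t-s)\,b(\mathbf v_t).$$

This proves the first assertion.

For almost every $\mathbf v$, $C$ is differentiable at $\mathbf v$ and $C^s$ is differentiable at $\mathbf w$. Since $\mathbf v_t\to\mathbf v$ as $t\to s$, at such a point

$$\frac d{dt}C^t(\mathbf w)\Big|_{t=s}=b(\mathbf v)-\sum_j\partial_jC^s(\mathbf w)\,b_j(v_j).\tag{2.3}$$

Take increments in $v_j$ in the identity $C^s\circ\mathbf T_s=C+sb$. As $b$ and $b_j$ are 1-Lipschitz, we get $|\partial_jC^s(\mathbf w)-\partial_jC(\mathbf v)|\le2|s|$. So (2.3) is within $2d|s|$ of

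$$b(\mathbf v)-\sum_j\partial_jC(\mathbf v)\,b_j(v_j)=\int\kappa_C(\mathbf v,\mathbf u)\,\psi(\mathbf u)\,dC(\mathbf u).$$

Since $\langle m^s,C^t\rangle=\int m(\mathbf v)C^t(\mathbf T_s(\mathbf v))\,d\mathbf v$, dominated convergence and Fubini's theorem yield (2.2). □

**Lemma 2.2.** *If $(m,C)$ is extremal for $F$, then $\Psi_{m,C}=\Phi\circ\mathbf Q$, $C$-almost everywhere, for some $\Phi$ with values in an interval of length $d-1$.*

**Proof.** Let $\psi$ be a small positive multiple of $\Psi_{m,C}-\mathbb E_C(\Psi_{m,C}\mid\mathbf Q)$. Then $\mathbf Q$ maps $(1+t\psi)\,dC$ to $F$, so $\mathbf Q\circ\mathbf T_t^{-1}$ maps $C^t$ to $F$. By Proposition 1.1, $C^t\in\operatorname{Cop}(F)$ for $|t|<1$. Thus $\langle m,C^t\rangle$ is maximal at $t=0$. By (2.2) with $s=0$, $\int\Psi_{m,C}\,\psi\,dC=0$, which forces $\psi=0$ almost everywhere.

Write $p_j=\partial_jC(\mathbf v)\in[0,1]$. The values of $\kappa_C(\mathbf v,\cdot)$ are $1-\sum_jp_j$ and the numbers $-\sum_{j\in J}p_j$, for $J\subsetneq[d]$. Two values of the second kind differ by at most $d-1$. The first value minus one of the second kind equals $1-\sum_{j\notin J}p_j\in[1-d,1]$. So $\kappa_C(\mathbf v,\cdot)$ has oscillation at most $d-1$, and the same holds for $\Psi_{m,C}$. □

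Now let $|\varphi|\le1$ and $\int\varphi\,dF=0$, and put $dF^t=(1+t\varphi)\,dF$. For $C\in\operatorname{Cop}(F)$, we use (2.1) with $\psi=\varphi\circ\mathbf Q$. Note that $\mathbf T_t$ and $m^t$ depend on $C$. The next lemma says that tilting preserves extremality, provided that $m$ is moved along with $C$. Its proof adapts the restriction property of optimal transport plans [20, Theorem 4.6].

**Lemma 2.3.** *For $|t|<1$, the map $C\mapsto C^t$ is a bijection from $\operatorname{Cop}(F)$ onto $\operatorname{Cop}(F^t)$. The pair $(m,C)$ is extremal for $F$ if and only if $(m^t,C^t)$ is extremal for $F^t$.*

**Proof.** Consider, more generally, a probability $dF'=w\,dF$ with $w$ and $1/w$ bounded. Denote its quantile functions by $\mathbf Q'$. Given $(m,C)\in\mathcal M\times\operatorname{Cop}(F)$, let $d\nu=(w\circ\mathbf Q)\,dC$, and let $\mathbf T$ collect the marginal d.f.'s of $\nu$. Let $m'$ and $C'$ be the images of $m$ and $\nu$ under $\mathbf T$.

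The map $\mathbf Q\circ\mathbf T^{-1}$ sends $C'$ to $F'$. By Proposition 1.1, $C'\in\operatorname{Cop}(F')$ and $Q_j\circ T_j^{-1}=Q_j'$ almost everywhere. Hence $dC'/(w\circ\mathbf Q')$ is the image of $C$ under $\mathbf T$, and its marginal d.f.'s are the $T_j^{-1}$. So the same construction, applied to $F'$ and $1/w$, returns $(m',C')$ to $(m,C)$. By symmetry, the two constructions are mutually inverse. It therefore suffices to prove one implication.

Let $(m,C)$ be extremal, and let $D\in\operatorname{Cop}(F')$. The measure $\tilde\nu$ with d.f. $D\circ\mathbf T$ has the same marginals as $\nu$, and $\mathbf Q$ maps both measures to $F'$. Hence

$$C+\frac{\tilde\nu-\nu}{\sup w}$$

is a nonnegative measure with uniform marginals, which $\mathbf Q$ maps to $F$. It therefore belongs to $\operatorname{Cop}(F)$. Extremality gives

$$0\ge\langle m,D\circ\mathbf T-C'\circ\mathbf T\rangle=\langle m',D-C'\rangle,$$

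so $(m',C')$ is extremal for $F'$. □

### 2.2. The derivative of the Hausdorff distance

**Theorem 2.1.** *Let $F$ be arbitrary, let $\varphi$ be bounded with $\int\varphi\,dF=0$, and let $dF^t=(1+t\varphi)\,dF$. Then*

$$\lim_{t\downarrow0}\frac{\Delta(F^t,F)}t=\Lambda_F(\varphi):=\sup_{\Phi\in\mathcal I(F)}\Big|\int\Phi\,\varphi\,dF\Big|.\tag{2.4}$$

**Proof.** We may assume that $|\varphi|\le1$. For the upper bound, fix $m'\in\mathcal M$. By Lemmas 2.1 and 2.3, the function

$$h(t)=H_{F^t}(m')=\max_{C\in\operatorname{Cop}(F)}\langle m',C^t\rangle$$

is Lipschitz. We differentiate it by the usual envelope argument (see [13]). Let $h$ be differentiable at $s\in(0,1)$, and let $C$ attain the maximum at $s$. Write $m'=m^s$, with $m\in\mathcal M$. By Lemma 2.3, $(m,C)$ is extremal for $F$. The function $h(t)-\langle m^s,C^t\rangle$ is nonnegative and vanishes at $s$, so its derivative there is zero. By (2.2), $|h'(s)|\le\Lambda_F(\varphi)+2ds$. Integrating and using (1.7), we obtain

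$$\Delta(F^t,F)\le t\,\Lambda_F(\varphi)+d\,t^2.$$

For the lower bound, fix an extremal pair $(m,C)$, with associated function $\Phi$. By (1.7) and (2.2),

$$\Delta(F^t,F)\ge H_{F^t}(m)-H_F(m)\ge\langle m,C^t-C\rangle=t\int\Phi\varphi\,dF+o(t).$$

Since $(m^t,C^t)$ is extremal for $F^t$, we also have

$$\Delta(F^t,F)\ge H_F(m^t)-H_{F^t}(m^t)\ge\langle m^t,C-C^t\rangle=-t\int\Phi\varphi\,dF+o(t).$$

The last step uses $\|C-C^t\|=O(t)$ and $m^t\to m$ in $L^1$. Taking the supremum over extremal pairs proves (2.4). □

**Corollary 2.1.** *For all $F,F'$, we have $\Delta(F,F')\le(d-1)\sup_A|F(A)-F'(A)|$, where $A$ runs over the Borel sets.*

**Proof.** Denote the supremum by $\tau$, and put $F_{(s)}=(1-s)F+sF'$. By (1.9), $s\mapsto\Delta(F_{(s)},F)$ is Lipschitz on $[0,1]$. For $0<s<1$, the density $d(F'-F)/dF_{(s)}$ is bounded. Theorem 2.1 at $F_{(s)}$ and Lemma 2.2 give

$$\Delta(F_{(s+t)},F_{(s)})\le(d-1)\tau t+o(t).$$

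So the Lipschitz function above has derivative at most $(d-1)\tau$ almost everywhere. □

**Remark 2.1.** 1°. By (1.3), $\sigma(F)$ is the supremum of $\Lambda_F(\varphi)$ over bounded centered $\varphi$ with $\int\varphi^2dF\le1$.

2°. Let $d=2$. By (1.11), the supremum in (1.7) may be restricted to strictly positive and strictly negative $m$. Their only maximizers are $\overline C_F$ and $\underline C_F$, respectively. Since $m\mapsto m^s$ preserves signs, the proof of Theorem 2.1 shows that these pairs suffice to compute $\Lambda_F$, and hence $\sigma(F)$. Minkowski's inequality and Lebesgue's differentiation theorem then give

$$\sigma^2(F)=\max_{C\in\{\underline C_F,\overline C_F\}}\ \operatorname*{ess\,sup}_{\mathbf v}\ \operatorname{Var}_C\kappa_C(\mathbf v,\cdot).$$

### 2.3. An entropy bound

Set $\alpha_n(h)=n^{1/2}\int h\,d(F_n-F)$ and $\|\alpha_n\|_{\mathcal H}=\sup_{h\in\mathcal H}|\alpha_n(h)|$. Let $N_{[\,]}(\varepsilon,\mathcal H)$ be the least number of brackets of $L^2(F)$-width at most $\varepsilon$ that cover $\mathcal H$. We need two known results. The first is due to Aistleitner and Dick [1].

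**Fact 1.** For every probability measure on $[0,1]^d$ and every $r\ge1$, there are $r$ points whose empirical d.f. is uniformly within $K_d\,r^{-1}(\log2r)^{(3d+1)/2}$ of the d.f. of the measure.

In the second, the moment bounds follow from [19, Lemma 19.36]. The last bound follows from the bracketing central limit theorem [14] and the compact law of the iterated logarithm for bounded Donsker classes [7].

**Fact 2.** Let $\mathcal H$ consist of Borel functions bounded by 2, with $L^2(F)$-norms at most $\delta$. Assume that $\log N_{[\,]}(\varepsilon,\mathcal H)\le A\varepsilon^{-3/2}$ for $0<\varepsilon\le1$. Then, with $K$ depending only on $A$, and with $\mathbb E^*$ denoting outer expectation,

$$\sup_n\mathbb E^*\|\alpha_n\|_{\mathcal H}\le K,\qquad\limsup_{n\to\infty}\mathbb E^*\|\alpha_n\|_{\mathcal H}\le K\delta^{1/4},\qquad\limsup_{n\to\infty}\frac{\|\alpha_n\|_{\mathcal H}}{\sqrt{2\log\log n}}\le\delta\quad\text{a.s.}$$

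**Lemma 2.4.** *For every $F$ and $0<\varepsilon\le1$, we have $\log N_{[\,]}(\varepsilon,\mathcal G)\le K_d\,\varepsilon^{-3/2}$.*

**Proof.** Let $f$ and $g$ be as in (1.8). Place the mass $c_{\mathbf k}$ at the point $\mathbf 1-\mathbf k/N$, where $\mathbf 1=(1,\dots,1)$. Then $g(\mathbf i)$ is the d.f. of this signed measure at $\mathbf 1-\mathbf i/N$. Apply Fact 1 to the normalized positive and negative parts, and round their total masses down to multiples of $1/r$. As a function of $\mathbf i$, each resulting point contributes a multiple of some $\mathbb I_{\{\mathbf i\le\mathbf k\}}$, or zero.

We so obtain $\tilde g$ of the form (1.8), with at most $2r$ nonzero coefficients, all multiples of $r^{-2}$, and with $\|g-\tilde g\|\le K_dr^{-3/4}$. Choose $r\le K_d\varepsilon^{-4/3}$ so that this error is at most $\varepsilon$. A uniform bound survives the maximum in (1.8), so the corresponding $\tilde f$ satisfies $\|f-\tilde f\|\le\varepsilon$. By the reduction rule, $\tilde f\in\mathcal G_{2r+1}$. It is specified by $2rd$ thresholds and by one of at most $\{(2r+1)^d(2r^2+1)\}^{2r}$ arrays of coefficients.

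Let $L=\lceil2rd/\varepsilon^2\rceil$. For each $j$, the points $\pm\infty$ and $Q_j(l/L)$, $0<l<L$, cut $[-\infty,\infty]$ into at most $2L+1$ pieces. Each piece is a point, or an open interval of $G_j$-mass at most $1/L$. The *type* of $\tilde f$ records its array of coefficients and the piece that contains each threshold.

Two functions of the same type agree outside the set $E$ of those $\mathbf x$ for which some $x_j$ lies in an open piece containing one of the thresholds $a_{j,i}$. We have $F(E)\le2rd/L\le\varepsilon^2$. Choose one representative $f_0$ of each type. The brackets with endpoints $f_0\pm(\varepsilon+2\mathbb I_E)$ cover $\mathcal G$, and have width at most $6\varepsilon$. The logarithm of their number is at most $K_dr\log(2r/\varepsilon)\le K_d\varepsilon^{-3/2}$. □

### 2.4. Proof of Theorem 1.1

*Proof of* (ii). By (1.9), Lemma 2.4 and Fact 2,

$$\mathbb E\Delta_n\le K_dn^{-1/2}.\tag{2.5}$$

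By Corollary 2.1, changing one observation changes $\Delta_n$ by at most $c=(d-1)/n$. The bounded differences inequality [12] gives $\mathbb P(\Delta_n\ge\mathbb E\Delta_n+y)\le\exp(-2y^2/(nc^2))$. Taking $y=xn^{-1/2}$ yields (1.5).

*Proof of* (i). Choose increasing finite partitions $\Pi_l$ of $\mathbb R^d$ that generate the Borel sets. Let $P_l$ be the conditional expectation given $\Pi_l$ under $F$, set equal to 0 on null cells. Put $\mathcal H_l=\{f-P_lf:f\in\mathcal G\}$.

A bracket $[f_1,f_2]$ for $f$ gives the bracket $[f_1-P_lf_2,\,f_2-P_lf_1]$ for $f-P_lf$, of at most twice the width. So Fact 2 applies to $\mathcal H_l$, with $A$ independent of $l$. Moreover $\delta_l:=\sup_{h\in\mathcal H_l}\|h\|_{L^2(F)}\to0$, because the contractions $P_l$ converge strongly to the identity and $\mathcal G$ is totally bounded in $L^2(F)$.

Almost surely, no observation falls in a null cell. Summing over the other cells, define

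$$\varphi_{n,l}=\sum_{A\in\Pi_l}\Big(\frac{F_n(A)}{F(A)}-1\Big)\mathbb I_A,\qquad dF_{n,l}=(1+\varphi_{n,l})\,dF,\qquad\Delta_{n,l}=\Delta(F_{n,l},F).$$

Then $n^{1/2}\int f\,d(F_n-F_{n,l})=\alpha_n(f-P_lf)$. By the triangle inequality and (1.9),

$$n^{1/2}|\Delta_n-\Delta_{n,l}|\le(d+1)\|\alpha_n\|_{\mathcal H_l}.\tag{2.6}$$

Let $V_l\subset L^2(F)$ be the finite-dimensional space of centered $\Pi_l$-measurable functions. By Corollary 2.1, the quotients in (2.4) are Lipschitz in $\varphi\in V_l$, uniformly in $t$. So the convergence in (2.4) is uniform on the unit sphere of $V_l$. For fixed $l$, this gives

$$\Delta_{n,l}=\Lambda_F(\varphi_{n,l})+o\big(\|\varphi_{n,l}\|_{L^2(F)}\big)\quad\text{a.s.}$$

Now $n\varphi_{n,l}$ is a sum of $n$ i.i.d. centered vectors in $V_l$ with identity covariance. Hence $n^{1/2}\varphi_{n,l}$ is asymptotically standard normal. Also, $\{n/(2\log\log n)\}^{1/2}\varphi_{n,l}$ is almost surely bounded, with the unit ball of $V_l$ as its limit set (see [9]). Since $\Lambda_F$ is a seminorm, we obtain

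$$n^{1/2}\Delta_{n,l}\xrightarrow{d}Z_l:=\sup_{\Phi\in\mathcal I(F)}|\mathbf B_F(P_l\Phi)|,\tag{2.7}$$

$$\limsup_{n\to\infty}\Big\{\frac n{2\log\log n}\Big\}^{1/2}\Delta_{n,l}=\sigma_l:=\sup_{\Phi\in\mathcal I(F)}(\operatorname{Var}_FP_l\Phi)^{1/2}\quad\text{a.s.}\tag{2.8}$$

By (2.6), (2.8) and Fact 2, the upper limit in (1.4) is almost surely within $(d+1)\delta_l$ of $\sigma_l$, for every $l$. As $\sigma_l\uparrow\sigma(F)$, the law of the iterated logarithm follows.

For the limit law, let $\mathcal A_l$ be generated by the variables $\mathbf B_F(\mathbb I_A)$, $A\in\Pi_l$. For each $\Phi$,

$$\mathbf B_F(P_l\Phi)=\mathbb E(\mathbf B_F(\Phi)\mid\mathcal A_l)\to\mathbf B_F(\Phi)\quad\text{a.s.}$$

So $Z_F$ is measurable with respect to the completion of $\bigvee_l\mathcal A_l$, and $Z_F\le\liminf Z_l$. By (2.5)–(2.7), Fact 2 and Fatou's lemma, $\mathbb EZ_l\le K_d$, whence $\mathbb EZ_F\le K_d$. On the other hand, $Z_l\le\mathbb E(Z_F\mid\mathcal A_l)\to Z_F$. Thus $Z_l\to Z_F$ almost surely. Finally, (2.6) and Fact 2 give

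$$\limsup_{n\to\infty}\ \mathbb E\,n^{1/2}|\Delta_n-\Delta_{n,l}|\le K_d\,\delta_l^{1/4},$$

which tends to 0 as $l\to\infty$. Together with (2.7), this proves $n^{1/2}\Delta_n\xrightarrow{d}Z_F$, by [3, Theorem 3.2].

*Proof of* (iii). The bound $\sigma(F)\le(d-1)/2$ follows from Lemma 2.2. To attain it, let $\mathbf X=\mathbf 1$ with probability $\frac12$, and let $\mathbf X=\mathbf e_j$ with probability $\frac1{2d}$ for each $j$. Put $q=G_j(0)=\frac{d-1}{2d}$. Define $\mathbf U$ as follows.

- Given $\mathbf X=\mathbf 1$, all coordinates of $\mathbf U$ are uniform on $(\frac12,1)$.
- Given $\mathbf X=\mathbf e_j$, the coordinate $U_j$ is uniform on $(q,\frac12)$, and the others are uniform on $(0,q)$.

The d.f. $C$ of $\mathbf U$ lies in $\operatorname{Cop}(F)$, and $C(\mathbf v)=\sum_j(v_j-q)$ on the cube $(q,\frac12)^d$. No copula of $F$ exceeds $C$ there: it gives no mass to $[0,q]^d$, and the rest of $[\mathbf 0,\mathbf v]$ is covered by the slabs $\{q<u_j\le v_j\}$. So $(m,C)$ is extremal when $m$ is the uniform density on this cube.

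For $\mathbf v$ in the cube, all $\partial_jC(\mathbf v)$ equal 1, and

$$\kappa_C(\mathbf v,\mathbf U)=(1-d)\,\mathbb I_{\{\mathbf X\ne\mathbf 1\}}.$$

This variable has standard deviation $(d-1)/2$, so $\sigma(F)=(d-1)/2$.

Whenever $\sigma(F)=(d-1)/2$, the inequalities $Z_F\ge|\mathbf B_F(\Phi)|$ give

$$\liminf_{x\to\infty}x^{-2}\log\mathbb P(Z_F>x)\ge-\frac2{(d-1)^2}.$$

By (i), no larger factor is possible in (1.5).

*Proof of* (iv). Under the stated condition, the unique copula of $F$ is the uniform law on a diagonal of the cube. Tilting leaves this copula unchanged. So $\Lambda_F\equiv0$ by (2.4), and $\sigma(F)=0$ by Remark 2.1.

Conversely, let $\sigma(F)=0$, and suppose first that $d=2$. Let $C$ be $\overline C_F$ or $\underline C_F$, and let $\mathbf U\sim C$. The pair $(m,C)$ is extremal for every $m\in\mathcal M$ of the appropriate sign, so $\Psi_{m,C}(\mathbf U)$ is almost surely constant. Let $|m|$ be the uniform density on a square shrinking to a Lebesgue point $\mathbf v$ of the gradient of $C$. In the limit, with $p_j=\partial_jC(\mathbf v)$, the variable

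$$\kappa_C(\mathbf v,\mathbf U)+p_1p_2=\big(\mathbb I_{\{U_1\le v_1\}}-p_2\big)\big(\mathbb I_{\{U_2\le v_2\}}-p_1\big)$$

is almost surely constant. Of its values on the four quadrants at $\mathbf v$, two are nonnegative and two are nonpositive, and their absolute values add up to 1. They cannot all be equal, so one quadrant is $C$-null. This means that $C(\mathbf v)\in\{W(\mathbf v),M(\mathbf v)\}$.

By continuity, this holds for all $\mathbf v$. Since $W<M$ on the connected set $(0,1)^2$, we get $C=W$ or $C=M$. As neither marginal is a point mass, $\overline C_F$ and $\underline C_F$ agree at some point of $(0,1)^2$, so they are both $W$ or both $M$. Thus $F$ has a unique copula, and its marginals are therefore continuous [6, §1.2].

Now let $d\ge3$, and let $F^{ij}$ be a bivariate marginal of $F$. Every $D\in\operatorname{Cop}(F^{ij})$ is a marginal of some member of $\operatorname{Cop}(F)$. To see this, take $(U_i,U_j)\sim D$, and complete $(Q_i(U_i),Q_j(U_j))$ to a vector $\mathbf X\sim F$. Then substitute $U_i,U_j$ for $X_i,X_j$, and take any copula of the resulting vector. The same applies to $F_n$, so that $\Delta(F_n^{ij},F^{ij})\le\Delta_n$. By (1.4), $\sigma(F^{ij})\le\sigma(F)=0$. The bivariate case now applies to every pair of coordinates. □
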